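\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Dff}{\mathbf{D}_{\mathbf{ff}}}
\newcommand{\Kff}{\mathbf{K}_{\mathbf{ff}}}
\newcommand{\Qff}{\mathbf{Q}_{\mathbf{ff}}}
\newcommand{\Kuu}{\mathbf{K}_{\mathbf{uu}}}
\newcommand{\Kfu}{\mathbf{K}_{\mathbf{fu}}}
\newcommand{\Kuf}{\mathbf{K}_{\mathbf{uf}}}
\newcommand{\Id}{\mathbf{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Geometric Recovery for\\
Block-Structured Sparse Variational Gaussian Processes}
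\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-structured variational bounds for sparse Gaussian processes depend on
a partition of the training data. Hoxha and Paulin recently proved that, when
the data lie in compact, weakly correlated groups between consecutive
inducing points, their selection algorithm finds the groups and no other
balanced partition attains as large a bound. We give a shorter and more
elementary proof of this theorem under the same hypotheses. First, we write
the bound as a sum of log prediction variances, one per observation, in an
order adapted to the competing partition. Second, one application of the
Cauchy--Schwarz inequality shows that the competitor can gain very little at
any observation. Finally, the order makes it lose a fixed amount at the second
member of every group it splits. The proof uses no matrix calculus, no
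eigenvalue estimate and no bound on the entries of the residual covariance,
and it gives the admissible correlation level in closed form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse variational inference makes Gaussian process (GP) regression scalable
by summarizing \(N\) observations with \(M\) inducing variables and maximizing
an evidence lower bound (ELBO) \citep{titsias2009,hensman2013}.
\citet{titsias2025} and \citet{bui2025tight} tightened this bound by rescaling
the conditional covariance with a diagonal matrix, and
\citet{bui2025structured} tightened it again with a block-diagonal one. The
last bound depends on how the data are divided into blocks.

\citet{hoxha2026} choose the blocks from the geometry of the inducing points.
Their Theorem~1 states that their algorithm recovers compact groups lying
between consecutive inducing points, and that these groups are the unique best
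balanced partition once all other correlations are small. Recovery takes a few
lines, but their proof of optimality, the only one we know of, has four stages.
Taylor's formula along a matrix path gives a two-sided Frobenius-norm bound on
a log-determinant gap (their Proposition~1). Two applications of this bound,
through a common refinement, give an exchange inequality for partitions
(their Proposition~3). A count of exchanged pairs turns that into an entrywise
condition on the residual covariance (their Lemma~1). The condition is then
verified by bounding the smallest eigenvalue of the inducing correlation matrix
and estimating the residual entries from above and below (their Appendix~A.5).
We ask: \emph{can two partitions be compared directly, without analysing the
residual matrix?}

We show that they can, one observation at a time, and obtain the whole theorem
without these four stages (Theorem~\ref{thm:recovery}). The tools are
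classical. Determinant inequalities have long been proved by conditioning
Gaussian vectors \citep{cover1988}, and the argument closest to ours is that of
\citet[Theorem~1]{guinness2018}, who compares two Vecchia approximations with
nested conditioning sets through the variances of best linear predictors. Here
the conditioning sets are not nested and the inequality must be strict. We
handle the first point by truncating a predictor to a single group, and the
second by choosing the order of the observations. For recovery we keep the
argument of \citet{hoxha2026}, in condensed form.

\section{Sparse Bounds}
\label{sec:bounds}

We recall the block bounds of \citet{bui2025structured}. Let \(f\) be a centred
GP with kernel \(k\), observed at \(x_1,\ldots,x_N\) with independent Gaussian
noise of variance \(\sigma^2>0\), and let \(\mathbf y\) be the observed
responses. The inducing variables are
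\(\mathbf u=(f(z_1),\ldots,f(z_M))^\top\), with covariance \(\Kuu\succ0\). The
kernel, the noise variance and the inducing points are fixed throughout. With
the usual kernel matrices, put \(\Qff=\Kfu\Kuu^{-1}\Kuf\), and let
\(\Dff=\Kff-\Qff\) be the residual covariance. The ELBO of a partition
\(\mathcal P\) of \([N]=\{1,\ldots,N\}\) is
\begin{equation}
\mathcal L(\mathcal P)=\mathcal L_0-\tfrac12\sum_{S\in\mathcal P}
\log\bigl|\Id+\sigma^{-2}\Dff[S,S]\bigr|,
\label{eq:elbo}
\end{equation}
where
\[
\mathcal L_0=
\begin{cases}
\log\N(\mathbf y;0,\Qff+\sigma^2\Id) & \text{collapsed},\\
\E_{q(\mathbf u)}\log\N(\mathbf y;\Kfu\Kuu^{-1}\mathbf u,\sigma^2\Id)
-\KL[q(\mathbf u)\Vert p(\mathbf u)] & \text{uncollapsed},
\end{cases}
\]
and \(q(\mathbf u)\) is a fixed variational distribution. Since
\(\mathcal L_0\) does not involve \(\mathcal P\), one comparison of partitions
settles both cases.

\section{Why the Order Matters}
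\label{sec:order}

Let \(Y_i\) denote the noisy response at \(x_i\), viewed as a random variable
under the prior. Given \(\mathbf u\), the vector \((Y_i)_{i\in S}\) has
covariance \(\sigma^2\Id+\Dff[S,S]\). Factoring its density along any total
order \(\prec\) and comparing normalizing constants gives the chain rule
\begin{equation}
\bigl|\sigma^2\Id+\Dff[S,S]\bigr|
=\prod_{i\in S}\Var\bigl(Y_i\mid\mathbf u,\ Y_j:j\in S,\ j\prec i\bigr).
\label{eq:chain}
\end{equation}
For centred Gaussian variables, a conditional variance is the smallest error
variance of a linear prediction from the conditioning variables; here it is at
least \(\sigma^2\). These two standard facts are all that we need about the
Gaussian model. They say that a partition has a large ELBO when each response
is well predicted by \(\mathbf u\) and the earlier responses of its block.

The product in Eq.~\eqref{eq:chain} does not depend on the order, but its
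factors do. Suppose that a partition separates two strongly correlated members
of a group, and list those two first in the group. The second of them is then
predicted with no help from its own group, so the cost of the split appears in
a single factor and can be read from a single correlation.

\section{Selected Blocks}
\label{sec:selection}

Write \(d^2(x,x')=k(x,x)+k(x',x')-2k(x,x')\) for the squared kernel distance,
and let \(k_-=\min_ik(x_i,x_i)\) and \(k_+=\max_ik(x_i,x_i)\).

\paragraph{Algorithm.}
Algorithm~\ref{alg:select} restates the selection rule for \(M\geq2\). Ties
that it leaves open may be resolved in any way.

\begin{algorithm}[ht]
\caption{Block selection of \citet{hoxha2026}}
\label{alg:select}
\begin{algorithmic}[1]
\STATE \textbf{Cells.} For each \(i\), let \(z_{a(i)}\) be an inducing point
closest to \(x_i\) in \(d\).
\STATE \textbf{Chain.} Walk through the inducing points, beginning at \(z_1\)
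and always stepping to the closest unvisited one.
\STATE \textbf{Scores.} Set \(s_i=d^2(x_i,z^-)-d^2(x_i,z^+)\), where \(z^-\)
and \(z^+\) precede and follow \(z_{a(i)}\) on the chain. At an end of the
chain, omit the missing term.
\STATE \textbf{Blocks.} Sort the indices increasingly by the chain position of
\(z_{a(i)}\), then by \(s_i\), then by \(d(x_i,z_{a(i)})\). Output the
successive runs of \(b\) indices.
\end{algorithmic}
\end{algorithm}

\paragraph{The ideal case.}
The following is Theorem~1 of \citet{hoxha2026}, with two additions that the
proof supplies at no cost: a formula for \(\delta_0\), and competing blocks of
size at most \(b\) rather than exactly \(b\).

\begin{theorem}[Geometric recovery]
\label{thm:recovery}
Let \(M\geq2\), \(\sigma^2>0\), \(\Kuu\succ0\) and \(k_->0\). For
\(1\leq m<M\), define the group
\[
C_m=\bigl\{i:\max\{d(x_i,z_m),d(x_i,z_{m+1})\}<d(x_i,z_n)
\text{ for all }n\notin\{m,m+1\}\bigr\}.
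\]
Suppose that \(\mathcal Q=\{C_1,\ldots,C_{M-1}\}\) partitions \([N]\) into sets
of size \(b\geq2\) and that, for some \(h,\delta\geq0\),
\begin{enumerate}
\item[(i)] \(d(z_m,z_{m+1})<d(z_m,z_n)\) whenever \(n>m+1\);
\item[(ii)] \(d(x_i,x_j)\leq h\) whenever \(i,j\) share a group, and
\(|k(x,x')|\leq\delta\sqrt{k(x,x)k(x',x')}\) whenever \(x,x'\) are
observations from two different groups, two different inducing points, or an
observation and an inducing point.
\end{enumerate}
Then the output of Algorithm~\ref{alg:select} is \(\mathcal Q\). If also
\(h^2<2k_-\), set
\[
\rho=\frac{k_--h^2/2}{k_-+\sigma^2}\in(0,1),\qquad
\delta_0=\frac{\rho^2}{b\,(M+bk_+/\sigma^2)}>0.
\]
For \(\delta<\delta_0\), both the collapsed and the uncollapsed ELBO satisfy
\(\mathcal L(\mathcal Q)>\mathcal L(\mathcal P)\) for every partition
\(\mathcal P\neq\mathcal Q\) into blocks of size at most \(b\).
\end{theorem}

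The proof, in Appendix~\ref{app:theorem}, takes the best predictor of \(Y_i\)
available under \(\mathcal P\) and deletes every term from outside the group of
\(i\), including the inducing variables. What is left is a predictor available
under \(\mathcal Q\), and its error is at most slightly larger. The order of
Section~\ref{sec:order} then gives the strict inequality.

\paragraph{The size of the threshold.}
As in the original proof, \(\delta_0\) depends only on \(M\), \(b\), \(h\),
\(\sigma^2\) and \(k_\pm\). It is large enough to cover the explicit RBF family
of \citet[Appendix~A.5]{hoxha2026}, in which \(b/N\) and \(M/N\) tend to zero.
That family has \(b=M\), \(k_\pm=\sigma^2=1\), \(h=0\) and
\(\delta=1/(20M^2)\), while \(\delta_0=1/(8M^2)\).

The original statement asserts only that some \(\delta_0\) exists. Its proof,
however, passes through a sufficient inequality that admits \(\delta\) of order
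\(1/(M+b)\) at fixed \(h\), \(\sigma^2\) and \(k_\pm\). One more estimate
brings our argument to the same order. We record it separately, since
Theorem~\ref{thm:recovery} does not use it.

\begin{proposition}[Larger threshold]
\label{prop:larger}
Among partitions into blocks of size exactly \(b\), the optimality in
Theorem~\ref{thm:recovery} holds for all \(\delta<\rho/(M+bk_+/\sigma^2)\).
\end{proposition}

The proof is in Appendix~\ref{app:larger}.

\section{Conclusion}

The optimality of the recovered groups comes from a comparison of linear
predictors. Mixing weakly correlated groups can improve each prediction only
slightly, whereas splitting a group worsens one prediction by a fixed factor.
The inducing variables are handled in the same inequality as the other groups,
so the entries of the residual covariance never have to be estimated.

\paragraph{Limitations.}
Our thresholds are sufficient, and we do not claim that they are sharp. They do
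not subsume the sufficient inequality inside the original proof, which is less
restrictive when the noise is large. The gap and exchange bounds of
\citet{hoxha2026} hold for arbitrary residuals and have other uses in their
paper; we show only that the theorem does not need them.

\subsection*{AI Use Statement}
The proofs and text of this note were produced by an AI model, Anthropic's
Claude. No claim rests on a numerical computation.

\appendix

\section{Proofs}
\label{app:proofs}

Members of \(\mathcal Q\) are called groups, and members of a competing
partition \(\mathcal P\) are called blocks. We write
\[
U_m=\frac{f(z_m)}{\sqrt{k(z_m,z_m)}},\qquad
\varepsilon=\delta\Bigl(M+\frac{bk_+}{\sigma^2}\Bigr).
\]

\subsection{Proof of Theorem~\ref{thm:recovery}}
\label{app:theorem}

\paragraph{Recovery.}
Condition (i) forces the chain to be \(z_1,\ldots,z_M\). Take \(i\in C_m\) and
\(j\in C_n\) with \(m<n\). Then \(a(i)\leq m+1\leq n\leq a(j)\). If
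\(a(i)=a(j)\), both equal \(n=m+1\), and the definitions of \(C_{n-1}\) and
\(C_n\) give \(s_i<0<s_j\). In either case \(i\) is sorted before \(j\). The
sorted list is thus \(C_1,\ldots,C_{M-1}\), and its runs of length \(b\) are
the groups.

\paragraph{Optimality.}
The hypothesis \(\delta<\delta_0\) reads \(b\varepsilon<\rho^2\); in particular
\(\varepsilon<1\). Sets common to \(\mathcal P\) and \(\mathcal Q\) contribute
equally to the two bounds, so discard them, and let \(t\geq1\) groups remain.
Since blocks have size at most \(b\), no remaining group lies inside a block.
We can therefore order the \(tb\) remaining observations so that \emph{the
first two members of each group lie in different blocks}. Define
\[
\begin{aligned}
p_i&=\Var(Y_i\mid\mathbf u,\text{ earlier responses in the block of }i),\\
q_i&=\Var(Y_i\mid\mathbf u,\text{ earlier responses in the group of }i).
\end{aligned}
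\]
By Eqs.~\eqref{eq:elbo} and~\eqref{eq:chain},
\(\mathcal L(\mathcal Q)-\mathcal L(\mathcal P)=\tfrac12\log\prod_i(p_i/q_i)\).

Fix \(i\), with block \(S\) and group \(C\). Let \(W\) be the error of the best
linear prediction defining \(p_i\), so that \(\Var W=p_i\), and collect its
terms by group:
\[
W=\sum_{m=1}^M\alpha_mU_m+\sum_{C'\in\mathcal Q}W_{C'},\qquad
W_{C'}=\sum_{j\in S\cap C'}\beta_jY_j,
\]
where \(\beta_i=1\) and \(\beta_j=0\) for \(j\) later than \(i\). Let
\(T=\sum_m\alpha_m^2+\sum_{C'}\Var W_{C'}\) be the sum of the variances of
these summands. The noise alone gives
\(T\geq\sum_m\alpha_m^2+\sigma^2\sum_j\beta_j^2\). Covariances between
different summands involve only the weakly correlated pairs of (ii), so the
Cauchy--Schwarz inequality yields
\[
T-p_i
\leq\delta\Bigl(\sum_m|\alpha_m|+\sqrt{k_+}\sum_{j\in S}|\beta_j|\Bigr)^2
\leq\delta\Bigl(M+\frac{bk_+}{\sigma^2}\Bigr)
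\Bigl(\sum_m\alpha_m^2+\sigma^2\sum_{j\in S}\beta_j^2\Bigr)
\leq\varepsilon T.
\]
Moreover \(T\geq\Var W_C\), and \(W_C\) is the error of a linear prediction of
\(Y_i\) from earlier responses in its own group. Hence
\begin{equation}
p_i\geq(1-\varepsilon)\Var W_C\geq(1-\varepsilon)\,q_i.
\label{eq:every}
\end{equation}

Now let \(i\) be the second member of \(C\), let \(j\) be the first, and put
\(\bar k=\tfrac12[k(x_i,x_i)+k(x_j,x_j)]\geq k_-\). By (ii),
\(k(x_i,x_j)\geq\bar k-h^2/2>0\). Since
\(\sqrt{\Var Y_i\Var Y_j}\leq\bar k+\sigma^2\), we get
\(\Corr(Y_i,Y_j)\geq(\bar k-h^2/2)/(\bar k+\sigma^2)\geq\rho\), and so
\begin{equation}
q_i\leq\Var(Y_i\mid Y_j)\leq(1-\rho^2)\Var Y_i.
\label{eq:second}
\end{equation}
Our order ensures that \(j\notin S\), so \(W_C=Y_i\). At each of the \(t\)
second members, Eq.~\eqref{eq:every} therefore improves to
\(p_i\geq(1-\varepsilon)q_i/(1-\rho^2)\). Multiplying over all \(tb\)
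observations,
\[
\prod_i\frac{p_i}{q_i}
\geq\biggl(\frac{(1-\varepsilon)^b}{1-\rho^2}\biggr)^{t}
\geq\biggl(\frac{1-b\varepsilon}{1-\rho^2}\biggr)^{t}>1.
\tag*{\(\square\)}
\]

\subsection{Proof of Proposition~\ref{prop:larger}}
\label{app:larger}

The hypothesis is now \(\varepsilon<\rho\). Keep \(t\), the order, \(p_i\) and
\(q_i\) from above, and let \(r_i\) be the variance of \(Y_i\) given only the
earlier responses that share both its block and its group. Then
\(q_i\leq r_i\) for every \(i\). At a second member \(r_i=\Var Y_i\), so
Eq.~\eqref{eq:second}, which does not involve \(\delta\), gives
\(q_i\leq(1-\rho^2)r_i\). Exactly \(t\) blocks remain. It suffices to show that
each of them satisfies
\begin{equation}
\prod_{i\in S}p_i\geq(1-\varepsilon^2)\prod_{i\in S}r_i,
\label{eq:block}
\end{equation}
for then \(\prod_i(p_i/q_i)\geq[(1-\varepsilon^2)/(1-\rho^2)]^t>1\).

Let \(\mathbf G\) be the covariance matrix of
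\((U_1,\ldots,U_M,(Y_i/\sigma)_{i\in S})\). Write
\(\mathbf G=\mathbf G_0+\mathbf R\), where \(\mathbf G_0\) keeps the diagonal
and the entries between responses of one group. Then
\(\mathbf G_0\succeq\Id\). The chain rule gives
\(|\mathbf G_0|=\prod_{i\in S}(r_i/\sigma^2)\) and, because each \(U_m\) has
unit variance, \(|\mathbf G|\leq\prod_{i\in S}(p_i/\sigma^2)\).

By (ii), \(|\mathbf R_{ac}|\leq\delta w_aw_c\), with weight \(w_a=1\) for an
inducing variable and \(w_a=\sqrt{k_+}/\sigma\) for a response. Thus
\(\|\mathbf R\|_F\leq\delta\sum_aw_a^2=\varepsilon\), and the eigenvalues
\(\lambda_a\) of \(\mathbf G_0^{-1/2}\mathbf R\mathbf G_0^{-1/2}\) satisfy
\(\sum_a\lambda_a^2\leq\varepsilon^2<1\). The symmetric matrices
\(\mathbf G_0^{-1}\) and \(\mathbf R\) have disjoint supports, so
\(\sum_a\lambda_a=\tr(\mathbf G_0^{-1}\mathbf R)=0\); this is the cancellation
used by \citet[Appendix~A.1]{hoxha2026}. Consequently
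\(0<\prod_a(1-\lambda_a)\leq e^{-\sum_a\lambda_a}=1\), and
\[
\frac{|\mathbf G|}{|\mathbf G_0|}=\prod_a(1+\lambda_a)
\geq\prod_a(1-\lambda_a^2)\geq1-\varepsilon^2,
\]
which proves Eq.~\eqref{eq:block}.\hfill\(\square\)

\end{document}
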